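# A SHORT PROOF OF STRONG CONVERGENCE FOR A TIME-SCALED INERTIAL PROXIMAL ALGORITHM WITH HESSIAN DAMPING AND TIKHONOV REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bagy, Chbani and Riahi on an inertial proximal algorithm for a convex $C^1$ function that attains its minimum on a Hilbert space. The proof uses a Bregman energy with a fixed center, which contracts at each step up to an explicit residual. Under their growth conditions on the time scale $\beta_k$, the velocity and the distance to the Tikhonov curve are $\mathcal O((\beta_{k+1}-\beta_k)/\beta_k)$, while the gradient and the objective gap are $\mathcal O(1/\beta_k)$. If also $\beta_{k+1}/\beta_k\to1$, the gap is $o(1/\beta_k)$ and the iterates converge strongly to the minimizer of least norm. These estimates imply the original ones. They require neither a Lipschitz gradient nor a relation between the damping and regularization constants.

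**Keywords.** Bregman divergence; Convex optimization; Hessian-driven damping; Inertial proximal algorithm; Tikhonov regularization.

**2020 Mathematics Subject Classification.** 65K05, 65K10, 90C25.

## 1. INTRODUCTION

Let $\mathscr H$ be a real Hilbert space and let $f:\mathscr H\to\mathbb R$ be convex and of class $C^1$. We suppose that the problem
$$\min\{f(x):x\in\mathscr H\}\tag{1.1}$$
has solutions, and we write $x^*$ for the one of least norm.

The proximal point algorithm, with steps bounded away from zero, converges weakly to a solution of (1.1) [1], but it may fail to converge in norm [2]. A vanishing Tikhonov term is a standard remedy. Attouch and Czarnecki [3] added such a term to Polyak's heavy ball system [4]. They showed that the trajectories of
$$\ddot x(t)+\alpha\dot x(t)+\nabla f(x(t))+\varepsilon(t)x(t)=0$$
converge strongly to $x^*$ when $\varepsilon(t)$ decreases to zero slowly enough. Convergence rates for related systems with vanishing damping were obtained in [5], by means of an energy centered on the curve of regularized minimizers.

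Bagy, Chbani and Riahi [6] applied this method to the system
$$\ddot x(t)+\alpha\dot x(t)+\delta\frac{d}{dt}\nabla f(x(t))+\beta(t)\nabla f(x(t))+cx(t)=0,$$
which includes Hessian-driven damping and a time scale $\beta(t)\to+\infty$. In [7] they studied its implicit discretization with step $\sqrt s$:
$$\begin{aligned}x_{k+1}-2x_k+x_{k-1}&+\alpha\sqrt s\,(x_{k+1}-x_k)+\delta\sqrt s\,\big(\nabla f(x_{k+1})-\nabla f(x_k)\big)\\&+s\beta_k\nabla f(x_{k+1})+sc\,x_{k+1}=0.\end{aligned}\tag{1.2}$$
With $\operatorname{prox}_{\lambda f}=(I+\lambda\nabla f)^{-1}$, this is equivalent to the following algorithm.

> **(IPATTH).** Given $x_0,x_1\in\mathscr H$, put $d=(1+\alpha\sqrt s+sc)^{-1}$, $\lambda_k=d(\delta\sqrt s+s\beta_k)$, and
> $$y_k=x_k+d\big(x_k-x_{k-1}+\delta\sqrt s\,\nabla f(x_k)\big),\qquad x_{k+1}=\operatorname{prox}_{\lambda_kf}(y_k-dsc\,x_k).$$

To state their main result, set
$$\dot\beta_k=\beta_{k+1}-\beta_k,\qquad \eta_k=\frac{\dot\beta_k}{\beta_k},\qquad z_k=\operatorname*{argmin}_{x\in\mathscr H}\Big\{\beta_kf(x)+\frac c2\|x\|^2\Big\}.$$
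The sequence $(z_k)$, written $(x_{\beta_k})$ in [7], is the Tikhonov curve. The growth condition on the time scale is
$$\lim_{k\to+\infty}\frac{\dot\beta_{k+1}}{\dot\beta_k}=\lim_{k\to+\infty}\frac{\beta_{k+1}}{\beta_k}=\ell\in[1,1+\alpha\sqrt s[.\tag{H}$$

**Theorem A** ([7, Theorem 3.1]). *Let $\nabla f$ be Lipschitz continuous on bounded sets, and let $\alpha,\delta,s>0$ and $c\ge\alpha^2$. Let $(\beta_k)$ be nondecreasing, with $\beta_k\to+\infty$ and $\dot\beta_k\to+\infty$, and assume* (H). *Then $f(x_k)-\min f=\mathcal O(1/\beta_k)$. If $\ell=1$, then $x_k\to x^*$ strongly, $f(x_k)-\min f=o(1/\beta_k)$, and*
$$\|x_k-z_k\|^2=\mathcal O\big(\eta_k+e^{-\rho k}\big),\qquad\|\nabla f(x_k)\|^2+\|x_k-x_{k-1}\|^2=\mathcal O\big(\eta_k+e^{-\rho k}+\beta_k^{-2}\big),$$
*where $\rho>0$ is a constant specified in* [7].

The only earlier proof that we know is the original one. Its energy is centered at the moving point $z_k$. It therefore needs bounds on the increments of $z_k$ and of the regularized minimum values, and it tunes three auxiliary parameters to control the signs of seven coefficients.

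**Our contribution.** We prove Theorem A with a center that does not move. For any fixed $z$, subtracting from $f$ its tangent at $z$ produces a nonnegative energy, and three convexity inequalities show that this energy contracts up to the residual $\beta_k\nabla f(z)+cz$. To estimate $x_n$, we use the same center $z=z_n$ at all the steps $k\le n$. The residual is then exactly $c(1-\beta_k/\beta_n)z_n$, and one summation yields all the rates. The result, Theorem 3.1, is stronger than Theorem A: it replaces $\eta_k$ by $\eta_k^2$, and it does not need Lipschitz continuity of $\nabla f$, the condition $c\ge\alpha^2$, or $\dot\beta_k\to+\infty$.

Several ingredients come from earlier work.

- The general shape of the energy is that of [7, 8, 9]. In particular, [9] proves linear convergence of an implicit Hessian-damped scheme for a fixed strongly convex function. The difference between $f$ and its tangent is Bregman's divergence [10].
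- Comparing a trajectory with an arbitrary constant, and treating the residual as a forcing term, is a classical device for monotone evolution equations [11].
- For related methods without Hessian damping, Li, He and Xiao [12] avoid the Tikhonov curve by centering the energy at $x^*$, and estimate the distance to $x^*$ instead. Shehu [13] derives a recurrence for a fixed center, then moves the center along the curve at each step.
- The gradient bound $\mathcal O(1/\beta_k)$ was obtained in [14] for the analogous algorithm without inertia.

Section 2 contains the energy estimate and Section 3 the convergence theorem. Section 4 applies the theorem to two families of time scales.

## 2. CONTRACTION OF THE LYAPUNOV ENERGY SEQUENCE

From now on, $(x_k)$ is generated by (IPATTH), and we assume (H) together with
$$\begin{cases}f\text{ is convex and }C^1,\text{ and }\operatorname{argmin}f\ne\emptyset;\\ \alpha,c,s>0\text{ and }\delta\ge0;\\ 0<\beta_k<\beta_{k+1}\text{ for large }k,\text{ and }\beta_k\to+\infty.\end{cases}\tag{H$_0$}$$
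Replacing $(\alpha,\delta,c,\beta_k,s)$ by $(\alpha\sqrt s,\delta\sqrt s,sc,s\beta_k,1)$ preserves these assumptions and leaves $x_k$, $z_k$ and $\eta_k$ unchanged. **We therefore take $s=1$ in the proofs.**

The optimality condition for $z_n$ is
$$\nabla f(z_n)=-\frac c{\beta_n}z_n.\tag{2.1}$$
The only other fact needed about the Tikhonov curve is classical. We include its usual proof.

**Lemma 2.1.** *We have $\|z_n\|\le\|x^*\|$, and $z_n\to x^*$ strongly.*

*Proof.* The definition of $z_n$ gives $\beta_n(f(z_n)-\min f)+\frac c2\|z_n\|^2\le\frac c2\|x^*\|^2$. Hence $\|z_n\|\le\|x^*\|$ and $f(z_n)\to\min f$. By weak lower semicontinuity, every weak cluster point of $(z_n)$ is a minimizer of norm at most $\|x^*\|$, so it equals $x^*$. Thus $z_n\rightharpoonup x^*$, and $\|z_n-x^*\|^2\le2\langle x^*,x^*-z_n\rangle\to0$. □

Fix a center $z\in\mathscr H$ and define
$$\begin{aligned}\psi_k(x)&=\beta_k\big(f(x)-f(z)-\langle\nabla f(z),x-z\rangle\big)+\frac c2\|x-z\|^2,\\ v_k&=(x_k-x_{k-1})+\alpha(x_k-z)+\delta\big(\nabla f(x_k)-\nabla f(z)\big),\\ E_k(z)&=2\psi_k(x_k)+\|v_k\|^2.\end{aligned}$$
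The function $\psi_k$ is $c$-strongly convex, vanishes at $z$, and satisfies $\psi_k\ge\frac c2\|\cdot-z\|^2$. In particular,
$$c\|x_k-z\|^2+\|v_k\|^2\le E_k(z).\tag{2.2}$$
For every choice of center, (1.2) reads
$$v_k-v_{k+1}=\beta_k\nabla f(x_{k+1})+cx_{k+1}.\tag{2.3}$$

**Theorem 2.1.** *Under* (H$_0$) *and* (H), *there exist $\theta\in\,]0,1[$ and $K\ge1$ such that, for all $z\in\mathscr H$ and $k\ge K$,*
$$\sqrt{E_{k+1}(z)}\le\theta\Big(\sqrt{E_k(z)}+\|\beta_k\nabla f(z)+cz\|\Big).\tag{2.4}$$

*Proof.* Let $\kappa=c/(1+\alpha+\delta)$. Since $\ell<1+\alpha$, we can choose $\theta\in\,]0,1[$ and $K$ such that, for $k\ge K$,
$$1\le\theta^2(1+\kappa),\qquad1<\frac{\beta_{k+1}}{\beta_k}\le\theta^2(1+\alpha),\qquad\beta_k\ge\frac c2.\tag{2.5}$$
Fix $k\ge K$ and write $v_{k+1}=p+\alpha u+\delta g$, where
$$p=x_{k+1}-x_k,\qquad u=x_{k+1}-z,\qquad g=\nabla f(x_{k+1})-\nabla f(z).$$
Put $G=\nabla\psi_k(x_{k+1})=\beta_kg+cu$. Then
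$$\begin{aligned}2\langle G,p\rangle&\ge c\|p\|^2+2\psi_k(x_{k+1})-2\psi_k(x_k),\\ 2\langle G,u\rangle&\ge c\|u\|^2+2\psi_k(x_{k+1}),\\ 2\langle G,g\rangle&\ge c\|g\|^2.\end{aligned}$$
The first two inequalities express the strong convexity of $\psi_k$ at $x_{k+1}$, tested at $x_k$ and at $z$. The third follows from $\langle u,g\rangle\ge0$ and $2\beta_k\ge c$.

Add them with weights $1,\alpha,\delta$. The Cauchy–Schwarz inequality gives $c(\|p\|^2+\alpha\|u\|^2+\delta\|g\|^2)\ge\kappa\|v_{k+1}\|^2$, so
$$2\langle G,v_{k+1}\rangle\ge\kappa\|v_{k+1}\|^2+2(1+\alpha)\psi_k(x_{k+1})-2\psi_k(x_k).$$
Let $r=\beta_k\nabla f(z)+cz$. By (2.3), $v_k-r=v_{k+1}+G$, whence $\|v_k-r\|^2\ge\|v_{k+1}\|^2+2\langle G,v_{k+1}\rangle$. Therefore
$$2(1+\alpha)\psi_k(x_{k+1})+(1+\kappa)\|v_{k+1}\|^2\le2\psi_k(x_k)+\|v_k-r\|^2\le\Big(\sqrt{E_k(z)}+\|r\|\Big)^2,$$
where the last step uses $\|v_k\|\le\sqrt{E_k(z)}$. Since $0\le\psi_{k+1}\le(\beta_{k+1}/\beta_k)\psi_k$, (2.5) shows that the left-hand side is at least $\theta^{-2}E_{k+1}(z)$. □

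## 3. STRONG CONVERGENCE AND RATES FOR (IPATTH)

**Theorem 3.1.** *Assume* (H$_0$) *and* (H), *and let $(x_k)$ be generated by* (IPATTH).

*i) As $k\to+\infty$,*
$$\|x_k-z_k\|=\mathcal O(\eta_k),\qquad\|x_k-x_{k-1}\|=\mathcal O(\eta_k),$$
$$\|\nabla f(x_k)\|=\mathcal O\Big(\frac1{\beta_k}\Big),\qquad f(x_k)-\min f=\mathcal O\Big(\frac1{\beta_k}\Big).$$

*ii) If $\ell=1$, then $x_k\to x^*$ strongly and $f(x_k)-\min f=o(1/\beta_k)$.*

*Proof.* Take $\theta$ and $K$ from Theorem 2.1, and put $q=\sqrt\theta$. By (H), $\eta_k\to\ell-1$ and $\eta_{k+1}/\eta_k\to1$. After increasing $K$, we have $\eta_{k+1}\ge q\eta_k>0$ for $k\ge K$, and hence
$$\eta_k\le q^{k-n}\eta_n\qquad(K\le k\le n).\tag{3.1}$$
By Lemma 2.1 and (2.1), the sequences $(z_n)$ and $(\nabla f(z_n))$ are bounded. As $f(z_n)\ge\min f$, it follows that $M=\sup_{n\ge K}\sqrt{E_K(z_n)}$ is finite.

Fix $n\ge K$ and take the center $z=z_n$. For $K\le k\le n$, (2.1) and (3.1) give
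$$\|\beta_k\nabla f(z_n)+cz_n\|=c\|z_n\|\frac{\beta_n-\beta_k}{\beta_n}\le c\|x^*\|\sum_{j=k}^{n-1}\eta_j\le c\|x^*\|(n-k)\,q^{k-n}\eta_n.$$
Now apply (2.4) for $k=K,\dots,n$. The residual vanishes at $k=n$, so
$$\sqrt{E_{n+1}(z_n)}\le\sqrt{E_n(z_n)}\le Mq^{2(n-K)}+c\|x^*\|\,\eta_n\sum_{k=K}^{n-1}(n-k)q^{n-k}\le C\eta_n.\tag{3.2}$$
Here we used $q^{n-K}\le\eta_n/\eta_K$, and the constant $C=M/\eta_K+c\|x^*\|\sum_{i\ge1}iq^i$ does not depend on $n$.

i) By (2.2) and (3.2), the four vectors $x_n-z_n$, $x_{n+1}-z_n$, $v_n$ and $v_{n+1}$ (the last two with center $z_n$) are $\mathcal O(\eta_n)$. Taking differences and using (2.3), we get
$$\|x_{n+1}-x_n\|=\mathcal O(\eta_n),\qquad\|\beta_n\nabla f(x_{n+1})+cx_{n+1}\|=\mathcal O(\eta_n).$$
Since $(\eta_n)$ and $(z_n)$ are bounded, so is $(x_n)$, and thus $\|\nabla f(x_{n+1})\|=\mathcal O(1/\beta_n)$. The ratios $\eta_n/\eta_{n+1}$ and $\beta_{n+1}/\beta_n$ are bounded, so the first three estimates follow. For the fourth, convexity gives
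$$0\le f(x_n)-\min f\le\|\nabla f(x_n)\|\,\|x_n-x^*\|.\tag{3.3}$$

ii) If $\ell=1$, then $\eta_n\to0$, so $x_n-z_n\to0$. Lemma 2.1 yields $x_n\to x^*$, and the right-hand side of (3.3) is then $o(1/\beta_n)$. □

*Proof of Theorem A.* Its hypotheses imply (H$_0$) and (H). Since $(\eta_k)$ is bounded, $\eta_k^2=\mathcal O(\eta_k)$. Theorem 3.1 therefore gives every assertion, whatever the value of $\rho>0$. □

## 4. TWO PARTICULAR CASES

We return to the time scales considered in [7, Section 4]. In both cases, $f,\alpha,c,s,\delta$ are as in (H$_0$).

**4.1. Case $\beta_k=k^m\ln^\nu k$.** Let $m>0$ and $\nu\ge0$. The mean value theorem gives $\dot\beta_k\sim mk^{m-1}\ln^\nu k$. Hence (H$_0$) and (H) hold, with $\ell=1$ and $\eta_k\sim m/k$. Theorem 3.1 takes the following form.

**Proposition 4.1.** *If $\beta_k=k^m\ln^\nu k$ for large $k$, with $m>0$ and $\nu\ge0$, then $x_k\to x^*$ strongly and*
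$$f(x_k)-\min f=o\Big(\frac1{k^m\ln^\nu k}\Big),\qquad\|\nabla f(x_k)\|=\mathcal O\Big(\frac1{k^m\ln^\nu k}\Big),$$
$$\|x_k-z_k\|+\|x_k-x_{k-1}\|=\mathcal O\Big(\frac1k\Big).$$

**4.2. Case $\beta_k=e^{\gamma k^m}$.** Let $\gamma>0$. If $0<m<1$, then $\eta_k=e^{\gamma((k+1)^m-k^m)}-1\sim\gamma mk^{m-1}$, and both ratios in (H) tend to $1$. If $m=1$, both equal $e^\gamma$. Theorem 3.1 again applies.

**Proposition 4.2.** *Let $\beta_k=e^{\gamma k^m}$ with $\gamma>0$.*

- *If $m=1$ and $\gamma<\ln(1+\alpha\sqrt s)$, then $f(x_k)-\min f$ and $\|\nabla f(x_k)\|$ are $\mathcal O(e^{-\gamma k})$.*
- *If $0<m<1$, then $x_k\to x^*$ strongly and*
$$f(x_k)-\min f=o\big(e^{-\gamma k^m}\big),\qquad\|\nabla f(x_k)\|=\mathcal O\big(e^{-\gamma k^m}\big),$$
$$\|x_k-z_k\|+\|x_k-x_{k-1}\|=\mathcal O\big(k^{m-1}\big).$$
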